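# Smoothed Thresholding Homotopy Method for Nonconvex Sparsity Constrained Optimization with Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homotopy methods that raise the sparsity level step by step work well in sparse optimization, but for general objectives they are only known to reach stationary points. In this paper, we show that a homotopy method can approach the global optimum, without any convexity, when the data matrix is Gaussian. Let $A$ be an $m\times n$ standard Gaussian matrix, let $n/s$ exceed an absolute constant, and put $L=\log(n/s)$. First, we prove that every fixed Borel set of Gaussian measure at least $(L^{10}s/n)^s$ contains, with high probability, a point $Ax$ where $x$ is an $s$-sparse unit vector. This bound does not depend on $m$ and is optimal up to the exponent 10. Then, for $s\ge L$, we propose a homotopy method that thresholds a Gaussian smoothing of a sublevel set. For every fixed 1-Lipschitz function $\varphi$, with high probability it minimizes $\varphi(Ax)$ over all $s$-sparse unit vectors up to an additive error $O(\sqrt{s/L}\,\log L)$. The method needs estimates of Gaussian measures, and it runs in polynomial time in real arithmetic when $\varphi$ is separable. Finally, when $L$ and $s/L$ tend to infinity and $sL/m$ has a positive limit, we determine all limiting distributions of sparse projections of Gaussian data, and the least training error of sparse classifiers in a logistic model with an $o(s)$-sparse signal. Both are attained in polynomial time to any fixed accuracy.

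**Keywords:** sparsity constraint, homotopy technique, nonconvex optimization, Gaussian measure, projection pursuit.

## 1 Introduction

We study the sparsity constrained problem

$$\begin{aligned}\min\ &\varphi(Ax)\\ s.t.\ &\|x\|_0\le s\\ &\|x\|=1,\end{aligned}\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has independent standard Gaussian entries, $\|x\|_0$ counts the nonzero components of $x$, and $\varphi:\mathbb R^m\to\mathbb R$ need not be convex. Except in Subsection 5.2, $\varphi$ does not depend on $A$. The choice $\varphi(z)=\|z-b\|$ gives sparse approximation in a random dictionary. The choice $\varphi(z)=\sum_i\ell(y_iz_i)$ gives sparse classification. If $\ell$ counts errors, then the normalization of $x$ is no restriction.

Sparse optimization is NP-hard in the worst case [14]. Existing guarantees are of two kinds, according to whether the matrix is arbitrary or random.

Results of the first kind concern mainly greedy and thresholding methods. Iterative hard thresholding [4] and its relatives find stationary points [2]. Zhu, Huang, Jiang and Chen [25] combined a weighted thresholding operator with a homotopy in the sparsity level. Their experiments show clear gains in objective value and classification error, while their guarantee for a general objective is again stationarity. Bounds on the objective value are available under restricted strong convexity. They enlarge the sparsity by a factor depending on a condition number [1, 8]; see [12] on the hardness of reducing this factor.

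Among results of the second kind, the closest to ours concern sparse regression codes. For the squared distance, these codes attain the Gaussian rate-distortion function [23], and Venkataramanan, Sarkar and Tatikonda [22] showed that a successive encoder attains it in polynomial time; see also [18]. These analyses rely on the form of the Euclidean distance. For general losses, Bickel, Kur and Nadler [3] showed that all sufficiently sparse projections of Gaussian data look Gaussian. Montanari and Zhou [13] described a set of dense projections that can be found efficiently, but the full set of dense projections is only conjectured there. For classification with variable selection, Xu, Ohzeki and Kabashima [24] gave a replica prediction, which their greedy method does not reach. With binary coefficients, methods that read the columns one at a time provably fall short of the optimum [9].

This leaves open whether a homotopy in the sparsity level can find the global optimum of a general nonconvex problem. We show that for problem (1) it can, up to a lower order error. Put $N=n/s$ and $L=\log N$, and assume that $N$ exceeds an absolute constant. Our results are as follows.

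- Every fixed Borel set of Gaussian measure at least $(L^{10}/N)^s$ contains, with high probability, a point $Ax$ with $x$ feasible for (1) (Theorem 1). There are roughly $N^s$ supports. So the sparse combinations of $n$ columns hit sets almost as well as $N^s$ independent Gaussian vectors would.
- Let $s\ge L$ and let $\varphi$ be 1-Lipschitz. With high probability, the optimal value of (1) is the $N^{-s}$-quantile of $\varphi$ under the Gaussian measure, up to $O(\sqrt{s/L}\log L)$. A homotopy method attains it with the same error, given an oracle for Gaussian measures (Theorem 3). The sparsity is not enlarged. The quantile can lie about $\sqrt{2sL}$ below the median, and the error is a fraction $O(\log L/L)$ of this range.
- For separable $\varphi$, the oracle takes polynomial time in real arithmetic (Lemma 7). When $L,\,s/L\to\infty$ and $sL/m\to R>0$, this yields exact limits and polynomial time algorithms for sparse projection pursuit (Theorem 4) and for classification with an $o(s)$-sparse signal (Theorem 5).

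Our method is not the algorithm of [25]. Like that algorithm, it raises the sparsity level while changing the objective, but our second parameter is a smoothing variance. Steering a Gaussian path by a smoothed target is the idea of Doob's transform and Föllmer's process [7], and Eldan and Lee [6] used this process to study level sets of the Ornstein–Uhlenbeck semigroup. Choosing the increments of a diffusion from a random list appears in image compression [16, 21]. The new point is that, whatever the target, the coefficient of each column can be tuned so that almost none of the freedom in choosing that column is wasted.

Section 2 introduces the smoothing and proves the existence theorem. Section 3 presents the homotopy method, and Section 4 proves its global optimality. Section 5 contains the two applications, and Section 6 concludes.

## 2 Smoothed formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $a_j$ for the $j$-th column of $A$, and

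$$\Sigma_s=\{x\in\mathbb R^n:\|x\|_0\le s,\ \|x\|=1\}.$$

The standard Gaussian measure on $\mathbb R^m$ is $\gamma$, and $g$ is a random vector with law $\gamma$. The standard normal distribution function is $\Phi$, and $B$ is a standard Brownian motion in $\mathbb R^m$. Throughout,

$$N=n/s,\qquad L=\log N,\qquad \theta_0=(L^{10}/N)^s,\qquad p=8L^2/N.$$

We always assume that $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants. Running times count real arithmetic operations and evaluations of elementary functions, of $\Phi$, and of the given univariate losses.

We use three classical facts.

**(F1)** *Gaussian isoperimetry and concentration* [11]. If $\gamma(K)\ge\Phi(r)$ and $u\ge0$, then $\Pr\{\operatorname{dist}(g,K)\le u\}\ge\Phi(r+u)$. In particular, $\gamma(K)\ge e^{-H}$ implies
$$\Pr\{\operatorname{dist}(g,K)>\sqrt{2H}+u\}\le e^{-u^2/2}.$$
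If $\psi$ is 1-Lipschitz, then $\Pr\{\psi(g)\ge\mathbb E\psi(g)+u\}\le e^{-u^2/2}$.

**(F2)** *Hypercontractivity* [15]. For $0\le\varepsilon\le1$, the function $\xi\mapsto\mathbb EF(\sqrt\varepsilon\,\xi+\sqrt{1-\varepsilon}\,g)$ has $L^2(\gamma)$ norm at most $\|F\|_{L^{1+\varepsilon}(\gamma)}$.

**(F3)** *Maximal ergodic inequality* [10]. If $(Y_v)_{v\ge0}$ is a measurable, stationary, nonnegative process and $\alpha>0$, then
$$\Pr\Big\{\sup_{T>0}\frac1T\int_0^TY_v\,dv>\alpha\Big\}\le\frac{\mathbb EY_0}{\alpha}.$$

### 2.2 Smoothed formulation

By passing to a sublevel set $K$ of $\varphi$, we reduce (1) to the feasibility problem

$$\text{find }x\in\Sigma_s\text{ such that }Ax\in K.\tag{2}$$

For a Borel set $K\subseteq\mathbb R^m$ and $t>0$, define

$$h(z,t)=\Pr\{z+\sqrt t\,g\in K\}.$$

This function is continuous, and $h(0,1)=\gamma(K)$. Suppose that a partial solution $x$ has $\|x\|^2=1-t$. Then $h(Ax,t)$ is the probability of solving (2) by giving the coefficient $\sqrt t$ to a fresh column. We will increase this probability while $t$ decreases and the support grows.

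**Lemma 1.** *Let $0<t'\le t$ and $t-t'\le\varepsilon t$, where $\varepsilon<1$. Then $Y=h(z+\sqrt{t-t'}\,g,t')$ satisfies*
$$\mathbb EY=h(z,t),\qquad \mathbb EY^2\le h(z,t)^{2-2\varepsilon}.$$

*Proof.* The first identity holds because variances of independent Gaussian vectors add. For the second, apply (F2) to $F(u)=1_K(z+\sqrt t\,u)$ with parameter $\varepsilon'=1-t'/t$. This gives $\mathbb EY^2\le h(z,t)^{2/(1+\varepsilon')}$. Finally, $h\le1$ and $2/(1+\varepsilon')\ge2-2\varepsilon$. □

The next lemma bounds the number of columns that we have to inspect.

**Lemma 2.** *Suppose that each of $n-1$ successive trials succeeds with conditional probability at least $p$, given the past. Then fewer than $s$ successes occur with probability at most $e^{-sL^2}$.*

*Proof.* The number $X$ of successes satisfies $\mathbb Ee^{-X}\le(1-p/2)^{n-1}\le e^{-2sL^2}$. Hence $\Pr\{X<s\}\le e^{s-2sL^2}\le e^{-sL^2}$. □

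### 2.3 Solvability of the feasibility problem

We first show that the task of hitting $K$ splits into two tasks whose probabilities have product close to $\gamma(K)$. The statement is a reverse maximal inequality in the spirit of Stein [20], with no dependence on the dimension.

**Lemma 3.** *Let $H\ge2$, $\gamma(K)\ge e^{-H}$ and $e^{-H}\le\theta<1/2$. Then the open set*
$$V=\{\xi:\ h(\sqrt{1-t}\,\xi,t)>\theta\ \text{ for some rational }t\in(0,1)\}$$
*satisfies $\gamma(V)\ge e^{-H}/(7200H\theta)$.*

*Proof.* Shrinking $K$ only shrinks $V$, so we may assume that $\gamma(K)=e^{-H}$. By continuity, $V$ is unchanged if all real $t\in(0,1)$ are allowed.

The process $M_r=h(B_r,1-r)$, $0\le r<1$, is a bounded continuous martingale. It starts at $e^{-H}<2\theta$ and converges almost surely to $1_K(B_1)$. Let $\tau$ be the first time at which it equals $2\theta$. If there is no such time, then the limit is 0, because $2\theta<1$. Optional stopping gives

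$$\Pr\{\tau<1\}=e^{-H}/(2\theta).\tag{3}$$

Condition on the path up to time $\tau\in(0,1)$, and let $\tau\le r\le\tau+(1-\tau)/H$. By the strong Markov property and Lemma 1, $M_r$ has conditional mean $2\theta$ and conditional second moment at most $(2\theta)^{2-2/H}\le e^2(2\theta)^2$. By the Paley–Zygmund inequality, $M_r>\theta$ with conditional probability at least $1/(4e^2)>1/30$. In that case $B_r/\sqrt r\in V$.

Now put $X_v=e^{v/2}B_{e^{-v}}$. This is a stationary process with marginal law $\gamma$. Let $T=-\log\tau$. The weighted arithmetic-geometric mean inequality gives $\tau^{1-1/H}\le\tau+(1-\tau)/H$. So the previous paragraph applies to $r=e^{-v}$ for every $v\in[(1-1/H)T,T]$.

The fraction of this interval on which $X_v\in V$ therefore has conditional mean at least $1/30$. Hence it exceeds $1/60$ with conditional probability at least $1/60$, and then
$$\frac1T\int_0^T1_V(X_v)\,dv>\frac1{60H}.$$
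By (3) and (F3), we get $e^{-H}/(120\,\theta)\le60H\gamma(V)$, as required. □

One splitting loses a factor of order $H$. If we always split into nearly equal parts, then large values of $H$ occur rarely and the losses can be summed.

**Theorem 1.** *Let $m,s\ge1$ and $N\ge N_0$. Let $K\subseteq\mathbb R^m$ be a fixed Borel set with $\gamma(K)\ge(L^{10}/N)^s$. Then, with probability at least $1-e^{-sL^2}$, there is a nonnegative $x\in\Sigma_s$ such that $Ax\in K$.*

*Proof.* Extend the columns to an infinite independent sequence. Call a coefficient vector $k$-admissible if it is a nonnegative unit vector with at most $k$ nonzero components, all having rational squares. There are countably many such vectors. All choices below are made by taking the first candidate in a fixed enumeration, so they are measurable.

Let $\nu_k(K)$ be the least $j$ such that $K$ contains a $k$-admissible combination of $a_1,\dots,a_j$. This is a stopping time. Define
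$$H_k=k\log(1/p)-4(k-\sqrt k)\log L.$$
This sequence is increasing, and $2\le H_k\le kL$. We claim that if $\gamma(K)\ge e^{-H_k}$, then $\nu_k(K)$ is stochastically dominated by a sum of $k$ independent geometric variables with parameter $p$.

For $k=1$ the claim holds because $e^{-H_1}=p$. For $k\ge2$, put $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Since $k/3\le k_1\le k/2$, we have $\sqrt{k_1}+\sqrt{k_2}-\sqrt k\ge\sqrt k/3$. Using $\log k\le\sqrt k$ and $N\ge N_0$, we obtain
$$H_{k_1}+H_{k_2}-H_k\ \ge\ \tfrac43\sqrt k\log L\ \ge\ \log(7200kL)\ \ge\ \log(7200H_k).$$
So Lemma 3, with $H=H_k$ and $\theta=e^{-H_{k_2}}$, gives a set $V$ with $\gamma(V)\ge e^{-H_{k_1}}$.

At time $\nu_{k_1}(V)$ we have a $k_1$-admissible vector $x'$ with $\xi=\sum_jx'_ja_j\in V$. Thus there is a rational $t\in(0,1)$ for which
$$K'=\{u:\sqrt{1-t}\,\xi+\sqrt t\,u\in K\}$$
has measure at least $e^{-H_{k_2}}$. The later columns are independent of the past, so the induction hypothesis applies to them and to $K'$. It gives a $k_2$-admissible vector $x''$ supported on these columns. Then $\sqrt{1-t}\,x'+\sqrt t\,x''$ is $k$-admissible, and its combination lies in $K$. Adding the two waiting times proves the claim.

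Finally, $H_s\ge s(L-6\log L-\log8)\ge s(L-10\log L)$. The theorem follows from the claim and Lemma 2. □

**Remark.** A power of $L$ is necessary. Let $s\ge L$ and $u^2=2L-\log L$. Then
$$\max_{x\in\Sigma_s}(Ax)_1^2\le su^2+\sum_j(A_{1j}^2-u^2)_+,$$
and the last sum has mean at most $4n\Phi(-u)\le2s$. By Markov's inequality, the halfspace $\{z:z_1>\sqrt{s(2L-\frac12\log L)}\}$ is hit with probability at most $4/\log L$. Its measure is at least $(L^{1/5}/N)^s$. So the exponent 10 cannot be replaced by $1/5$.

## 3 Smoothed thresholding homotopy method

The proof of Theorem 1 builds sets whose descriptions become more complicated at each level. In this section we give a method that only uses the function $h$ of the original set. The price is a small error in the constraint $Ax\in K$.

From now on we assume that $s\ge L$, and we fix
$$H=sL,\qquad J=\lceil L^3\rceil,\qquad \Lambda=N/L^9.$$

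### 3.1 Smoothed thresholding operator

For a current variance $t$, define the candidate variances and weights
$$t_i=te^{-i/H},\qquad w_i=\sqrt{t-t_i},\qquad i=0,1,\dots,J.$$
A weight that is too small hardly changes $h$. A weight that is too large may increase $h$ only for columns too rare to be found. The next lemma shows that either some weight lies between these extremes, or the largest weight can be used at little cost.

**Lemma 4.** *Suppose that $h(z,t)\ge\theta\ge e^{-H}$. Then, with probability at least $p$, the vector $g$ satisfies at least one of the following conditions:*

*(i) $h(z+w_ig,t_i)\ge2\Lambda\theta$ for some $1\le i\le J$;*

*(ii) $h(z+w_Jg,t_J)\ge\theta/2$.*

*Proof.* Put $h_0=h(z,t)$ and $M_i=h(z+B_{t-t_i},t_i)/h_0$. By Lemma 1, this is a martingale with $M_0=1$. For each fixed $i$, the vector $B_{t-t_i}$ has the same law as $w_ig$. Let $\tau$ be the first index with $M_i\ge2\Lambda$, and let $\tau=\infty$ if there is none. Optional stopping gives
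$$1=\mathbb E[M_J;\tau>J]+\sum_{i=1}^J\mathbb E[M_i;\tau=i].$$

Case 1). The first term is at least $3/4$. Since $M_J<2\Lambda$ on $\{\tau>J\}$, we get $3/4\le1/2+2\Lambda\Pr\{M_J\ge1/2\}$. So (ii) has probability at least $1/(8\Lambda)$.

Case 2). Otherwise, some index $i$ has $\mathbb E[M_i;\tau=i]\ge1/(4J)$. On $\{\tau\ge i\}$ we have $M_{i-1}<2\Lambda$. There, Lemma 1 with $\varepsilon=1/H$ bounds the conditional mean of $M_i^2$ given the past by
$$h_0^{-2/H}M_{i-1}^{2-2/H}\le2e^2\Lambda M_{i-1}.$$
Hence $\mathbb E[M_i^2;\tau=i]\le2e^2\Lambda$. By the Cauchy–Schwarz inequality, $\Pr\{\tau=i\}\ge1/(32e^2J^2\Lambda)$. So (i) has at least this probability.

In both cases the probability is at least $1/(240J^2\Lambda)\ge L^3/(960N)\ge p$. □

The method does not need exact values of $h$.

**Definition 1.** *A test for $K$ is a measurable function $\operatorname{Test}_K(z,t,\theta)$, defined for $0<t\le1$ and $\theta\ge e^{-H}$, that is true if $h(z,t)\ge2\theta$ and false if $h(z,t)<\theta$. In the remaining cases either answer is allowed.*

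Given a column $a$, the smoothed thresholding operator returns its coefficient, the new variance and the new threshold:

$$\mathcal T(a;z,t,\theta)=\begin{cases}(w_i,t_i,\Lambda\theta),&\text{if }\operatorname{Test}_K(z+w_ia,t_i,\Lambda\theta)\text{ holds for some }1\le i\le J;\\ (w_J,t_J,\theta/4),&\text{else if }\operatorname{Test}_K(z+w_Ja,t_J,\theta/4)\text{ holds};\\ (0,t,\theta),&\text{otherwise.}\end{cases}$$

In the first case we take the least such $i$. We call the first case an ascent step and the second a passive step.

### 3.2 Smoothed thresholding homotopy method

The method reads each column once. Every accepted column raises the sparsity level by one and lowers the smoothing variance.

**Algorithm 1:** Smoothed Thresholding Homotopy Method (STH)

Input: $A$, $s$, a test for $K$. // $\gamma(K)\ge\theta_0$
Output: $\hat x$.

1: initialize $x\leftarrow0$, $z\leftarrow0$, $t\leftarrow1$, $\theta\leftarrow\theta_0$, $j\leftarrow1$;
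2: **while** $j<n$ and $t>N^{-4}$ **do**
3: $\quad(x_j,t,\theta)\leftarrow\mathcal T(a_j;z,t,\theta)$;
4: $\quad z\leftarrow z+x_ja_j$, $\ j\leftarrow j+1$;
5: **end while**
6: $x_n\leftarrow\sqrt t$, $\ \hat x\leftarrow x$.

**Theorem 2.** *Let $N\ge N_0$ and $s\ge L$, and let $K$ be a fixed Borel set with $\gamma(K)\ge\theta_0$. Then:*

*(i) Algorithm 1 makes at most $n(J+1)$ tests and returns a nonnegative $\hat x\in\Sigma_s$;*

*(ii) with probability at least $1-2e^{-sL^2}$, we have $\operatorname{dist}(A\hat x,K)\le\sqrt s/N$.*

*Proof.* (i) Let $n_+$ and $n_0$ be the numbers of ascent and passive steps made so far. A passive step is made only when $t>N^{-4}$, and it multiplies $t$ by $e^{-J/H}$. Hence
$$n_0\le4HL/J+1\le5s/L.$$
Since $\theta=\theta_0\Lambda^{n_+}4^{-n_0}$, every threshold passed to the test is at least $\theta_04^{-6s/L}\ge\theta_0e^{-s}\ge e^{-H}$. By Definition 1, the loop therefore maintains

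$$z=Ax,\qquad\|x\|^2=1-t,\qquad h(z,t)\ge\theta\ge e^{-H}.\tag{4}$$

In particular $\theta\le1$, which gives
$$n_+\le\frac{\log(1/\theta_0)+s}{\log\Lambda}=s\,\frac{L-10\log L+1}{L-9\log L}\le s-\frac{6s}L.$$
Thus $\|\hat x\|_0=n_++n_0+1\le s$, and $\|\hat x\|=1$ by (4). Each column needs at most $J+1$ tests.

(ii) Call an index $j<n$ a success if $a_j$ is accepted or the loop has ended before reading it. By (4), Lemma 4 and Definition 1, each index is a success with conditional probability at least $p$. If the final variance exceeds $N^{-4}$, then every success was an accepted column, so there were fewer than $s$ successes. By Lemma 2, this has probability at most $e^{-sL^2}$.

At the end of the loop, the set $(K-z)/\sqrt t$ has measure at least $e^{-H}$ by (4), and it is independent of $a_n$. By (F1), except with probability $e^{-sL^2}$,
$$\operatorname{dist}(z+\sqrt t\,a_n,K)\le\sqrt t\,\big(\sqrt{2sL}+L\sqrt{2s}\big).$$
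For $t\le N^{-4}$, the right side is at most $\sqrt s/N$. □

## 4 Global optimality of the homotopy method

In this section $\varphi$ is any fixed 1-Lipschitz function. For $b>0$, define its Gaussian quantile and our error scale by
$$Q_\varphi(b)=\min\{q:\gamma(\varphi\le q)\ge e^{-b}\},\qquad\Delta=\sqrt{s/L}\,\log L.$$
Note that $\gamma(\varphi<Q_\varphi(b))\le e^{-b}$ and $\Delta\ge1$.

### 4.1 Lower bound on the optimal value

**Lemma 5.** *If $b'\ge b\ge4$, then $0\le Q_\varphi(b)-Q_\varphi(b')\le(b'-b)/\sqrt b$.*

*Proof.* Define $r(b)$ by $\Phi(-r(b))=e^{-b}$. By (F1), the neighborhood of $\{\varphi\le Q_\varphi(b')\}$ of radius $r(b')-r(b)$ has measure at least $e^{-b}$. Hence $Q_\varphi(b)\le Q_\varphi(b')+r(b')-r(b)$. For $b\ge4$ we have $r(b)\ge\sqrt b$, and Mills' inequality gives $r'(b)=\Phi(-r)/\Phi'(r)\le1/r(b)$. □

**Lemma 6.** *With probability at least $1-2e^{-s}$,*
$$\min_{x\in\Sigma_s}\varphi(Ax)\ge Q_\varphi(sL)-C\Delta.$$

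*Proof.* We first bound increments by an argument of Schechtman [19]. For distinct unit vectors $x,x'$, the vectors $u=(x+x')/2$ and $v=(x-x')/2$ are orthogonal. So $Au$ and $Av$ are independent. Given $Au$, the difference $\varphi(Au+Av)-\varphi(Au-Av)$ is an odd function of the standard Gaussian vector $Av/\|v\|$, with Lipschitz constant $\|x-x'\|$. By (F1),

$$\Pr\{|\varphi(Ax)-\varphi(Ax')|>r\|x-x'\|\}\le2e^{-r^2/2}.\tag{5}$$

For $i\ge0$, choose a $2^{-i}/L$-net $\mathcal N_i\subseteq\Sigma_s$ with at most $(eN)^s(3\cdot2^iL)^s$ points. Then
$$\log|\mathcal N_i|\le s(L+\log L+3+i)\le sL(i+2).$$
Each $Ax$ with $x\in\Sigma_s$ has law $\gamma$. So, except with probability $e^{-s}$, all $x\in\mathcal N_0$ satisfy $\varphi(Ax)\ge Q_\varphi(sL+2s\log L)$. By Lemma 5, this quantile is at least $Q_\varphi(sL)-2\Delta$.

Next, apply (5) with $r^2=6sL(i+2)$ to all pairs in $\mathcal N_i\times\mathcal N_{i+1}$. The total failure probability is at most $2\sum_ie^{-sL(i+1)}\le e^{-s}$. Approximate any $x\in\Sigma_s$ by its nearest points $x^i\in\mathcal N_i$. Summing the increments gives
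$$|\varphi(Ax)-\varphi(Ax^0)|\le\sum_{i\ge0}\frac{2^{1-i}}L\sqrt{6sL(i+2)}\le C\sqrt{s/L},$$
which completes the proof. □

### 4.2 The choice of the target set

Let $\rho=\lceil\sqrt{2H+2\log(2m)}\rceil$. The complement of the cube $[-\rho,\rho]^m$ has measure at most $e^{-H}$. We call Borel sets $K_q$, $q\in\mathbb Z$, a *level family* for $\varphi$ if

$$\{z\in[-\rho,\rho]^m:\varphi(z)\le q-1\}\subseteq K_q\subseteq\{z:\varphi(z)\le q+1\}.\tag{6}$$

The exact sublevel sets are one example. The slack in (6) allows us to discretize.

**Algorithm 2:** STH for problem (1)

Input: $A$, $s$, $\varphi(0)$, tests for a level family of $\varphi$.
Output: $\hat x$.

1: initialize $q\leftarrow\lceil\varphi(0)+2\sqrt m\rceil+1$;
2: **while** $\operatorname{Test}_{K_{q-1}}(0,1,\theta_0)$ **do** $q\leftarrow q-1$;
3: $\hat x\leftarrow$ the output of Algorithm 1 for $K_q$.

**Theorem 3.** *Let $N\ge N_0$ and $s\ge L$, and let $\varphi$ be a fixed 1-Lipschitz function. Algorithm 2 makes $O(nL^3+\sqrt m)$ tests and returns $\hat x\in\Sigma_s$. Moreover:*

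*(i) with probability at least $1-2e^{-sL^2}$, we have $\varphi(A\hat x)\le Q_\varphi(sL)+C\Delta$;*

*(ii) with probability at least $1-4e^{-s}$,*
$$Q_\varphi(sL)-C\Delta\ \le\ \min_{x\in\Sigma_s}\varphi(Ax)\ \le\ \varphi(A\hat x)\ \le\ Q_\varphi(sL)+C\Delta.$$

*Proof.* Since $\Pr\{\|g\|\le2\sqrt m\}\ge3/4$, the initial set satisfies $\gamma(K_q)\ge3/4-e^{-H}\ge\theta_0$. Line 2 preserves the inequality $\gamma(K_q)\ge\theta_0$. By (F1),
$$\gamma\big(\varphi\le\varphi(0)-\sqrt m-\sqrt{2H}\big)\le e^{-H}<\theta_0.$$
So line 2 stops after $O(\sqrt m+\sqrt H)$ tests. Together with Theorem 2(i), this gives the number of tests and feasibility.

When line 2 stops, $\gamma(K_{q-1})<2\theta_0$. By (6),
$$\gamma(\varphi\le q-2)<3\theta_0\le e^{-s(L-11\log L)}.$$
Hence $q-2\le Q_\varphi(sL-11s\log L)\le Q_\varphi(sL)+C\Delta$, by Lemma 5. On the event of Theorem 2(ii), we have $\varphi(A\hat x)\le q+1+\sqrt s/N$. This proves (i). Part (ii) follows from (i) and Lemma 6. □

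**Remark.** The output is nonnegative, while the lower bound covers all of $\Sigma_s$. So Theorem 3 also holds with the constraint $x\ge0$. For $\varphi(z)=-z_1$, the remark after Theorem 1 shows that the optimal value really differs from $Q_\varphi(sL)$ by a quantity of order $\Delta$.

### 4.3 Separable objective functions

It remains to implement the tests. This can be done for every Lipschitz empirical risk, however many local minima it has.

**Lemma 7.** *If $\varphi(z)=\sum_{i=1}^m\varphi_i(z_i)$ is 1-Lipschitz, then it has a level family whose tests take $O(m^4\rho^2)$ operations. Hence Algorithm 2 runs in time polynomial in $m$ and $n$.*

*Proof.* Each $\varphi_i$ is 1-Lipschitz. Divide $[-\rho,\rho]$ into intervals of length $1/m$. On each interval, let $\tilde\varphi_i$ be the multiple of $1/m$ nearest to the value of $\varphi_i$ at the midpoint. Put $\tilde\varphi_i=+\infty$ outside $[-\rho,\rho]$. Then $|\tilde\varphi_i-\varphi_i|\le1/m$ on $[-\rho,\rho]$, so the sets $K_q=\{z:\sum_i\tilde\varphi_i(z_i)\le q\}$ satisfy (6).

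The variables $\tilde\varphi_i(z_i+\sqrt t\,g_i)$ are independent. The finite values of each lie among $O(m\rho)$ consecutive multiples of $1/m$, and their probabilities are sums of differences of values of $\Phi$. So $m$ convolutions, each costing $O(m^3\rho^2)$ operations, give the law of the sum. This determines $h(z,t)$ exactly. □

## 5 Applications

In this section we let

$$m\to\infty,\qquad L\to\infty,\qquad s/L\to\infty,\qquad sL/m\to R\in(0,\infty).\tag{7}$$

Then $\Delta=o(\sqrt m)$ and $m^{-1}\log\theta_0\to-R$. "With high probability" means with probability tending to one. We use the theorems of Sanov and Gärtner–Ellis [5, Theorems 2.1.10, 6.2.10 and 2.3.6].

### 5.1 Sparse projection pursuit

Regard the rows of $A$ as $m$ data points. For $z\in\mathbb R^m$, let $\mu_z=\frac1m\sum_i\delta_{z_i}$. Then $\mu_{Ax}$ is the distribution of the data projected on $x$. Let $d$ be the bounded Lipschitz metric on probability measures, so that $d(\mu_z,\mu_{z'})\le\|z-z'\|/\sqrt m$. Let $\gamma_1$ be the standard normal law, and define the compact set
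$$\mathcal B_R=\{\mu:\mathrm{KL}(\mu\,\|\,\gamma_1)\le R\}.$$

**Theorem 4.** *Under (7), the set $\{\mu_{Ax}:x\in\Sigma_s\}$ converges in probability to $\mathcal B_R$ in the Hausdorff distance induced by $d$. For every fixed $\mu\in\mathcal B_R$ and $\eta>0$, a polynomial time algorithm finds, with high probability, an $x\in\Sigma_s$ with $d(\mu_{Ax},\mu)\le\eta$.*

*Proof.* Let $0<\eta<1$. The function $\varphi(z)=-\sqrt m\,d(\mu_z,\mathcal B_R)$ is 1-Lipschitz. Relative entropy has compact sublevel sets, so its infimum over the closed set $\{\mu:d(\mu,\mathcal B_R)\ge\eta\}$ exceeds $R$. By Sanov's theorem, $Q_\varphi(sL)\ge-\eta\sqrt m$ for large $m$. Lemma 6 now shows that, with high probability, every $\mu_{Ax}$ is within $2\eta$ of $\mathcal B_R$.

Conversely, let $\mu\in\mathcal B_R$ and $\mu'=(1-\eta)\mu+\eta\gamma_1$. By convexity, $\mathrm{KL}(\mu'\|\gamma_1)\le(1-\eta)R$. Partition $\mathbb R$ into intervals $I_1,\dots,I_b$ so that the bounded ones have length at most $\eta$, and the two unbounded ones have total $\mu'$-mass at most $\eta$. Put
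$$K=\Big\{z:\sum_{j=1}^b|\mu_z(I_j)-\mu'(I_j)|<\eta\Big\}.$$
On $K$ we have $d(\mu_z,\mu)\le C\eta$. Passing to a partition does not increase relative entropy, so Sanov's theorem gives $\gamma(K)\ge\theta_0$ for large $m$.

Membership in $K$ depends only on the vector of counts, which takes at most $(m+1)^b$ values. Thus $h$ can be computed in polynomial time by convolution, as in Lemma 7. By Theorem 2, Algorithm 1 returns with high probability an $\hat x$ with $d(\mu_{A\hat x},\mu)\le C\eta+o(1)$. Since $\eta$ is arbitrary and $\mathcal B_R$ has a finite $\eta$-net, both assertions follow. □

So in regime (7), every limiting distribution of sparse projections can also be found efficiently.

### 5.2 Sparse classification

We now let the objective depend on $A$ through labels. Let $x^*\in\Sigma_k$ be deterministic, with $k=o(s)$, and put $u=Ax^*$. Given $A$, the labels $y_i\in\{-1,1\}$ are independent, and $\Pr\{y_i=1\mid A\}=\sigma(u_i)$ for a fixed measurable function $\sigma$. Let $W$ have the law of $y_1u_1$, and assume that $\mathbb EW>0$. This includes the logistic model $\sigma(r)=1/(1+e^{-\kappa r})$ with $\kappa>0$.

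For a loss $\ell$, consider
$$f(x)=\frac1m\sum_{i=1}^m\ell\big(y_i(Ax)_i\big).$$
For $\ell_0=1_{(-\infty,0]}$, this is the training error, the main criterion in the classification experiments of [25]. Let $G$ be standard normal and independent of $W$. For $|\alpha|\le1$, put $\bar\alpha=\sqrt{1-\alpha^2}$ and

$$v_\alpha=\sup_{\lambda>0}\Big\{-\lambda\,\mathbb E_W\log\mathbb E_G\,e^{-\ell(\alpha W+\bar\alpha G)/\lambda}-\lambda R\Big\},\qquad v(\ell)=\inf_{|\alpha|\le1}v_\alpha.\tag{8}$$

**Theorem 5.** *Assume (7) and the model above. Let $\ell$ be a fixed Lipschitz function, or let $\ell=\ell_0$. Then $\min_{x\in\Sigma_s}f(x)\to v(\ell)$ in probability. For every $\eta>0$ there is a polynomial time algorithm, depending on $\ell,\sigma,R,\eta$, that takes $(A,y,s,k)$ and returns with high probability an $x\in\Sigma_s$ with $f(x)\le v(\ell)+\eta$.*

*Proof.* First let $\ell$ be Lipschitz. By scaling we may take its Lipschitz constant to be 1. Let $0<\eta<1$, and define the separable 1-Lipschitz functions
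$$\varphi_{\alpha,y,u}(z)=\frac1{\sqrt m}\sum_i\ell\big(y_i(\alpha u_i+\bar\alpha z_i)\big).$$

*Step 1: the quantile.* We claim that for fixed $\alpha$ and $b_m/m\to R$,

$$Q_{\varphi_{\alpha,y,u}}(b_m)/\sqrt m\to v_\alpha\quad\text{in probability.}\tag{9}$$

Realize the $y_iu_i$ as a single i.i.d. sequence and condition on it. By the law of large numbers and convexity, almost surely the scaled cumulant generating function of $\varphi_{\alpha,y,u}(g)/\sqrt m$ converges for all $\beta$ to
$$\Gamma(\beta)=\mathbb E_W\log\mathbb E_G\,e^{\beta\ell(\alpha W+\bar\alpha G)}.$$
This function is finite and differentiable. The Gärtner–Ellis theorem gives a large deviation principle whose rate $I$ is the Legendre transform of $\Gamma$. The rate is convex and vanishes at $\Gamma'(0)$.

Let $q_0=\min\{q:I(q)\le R\}$. Then $I>R$ to the left of $q_0$. Since $R>0$, every neighborhood of $q_0$ contains a point where $I<R$. Hence the normalized quantile tends to $q_0$. For $q\le\Gamma'(0)$, the condition $I(q)\le R$ says that $q\ge-\lambda\Gamma(-1/\lambda)-\lambda R$ for all $\lambda>0$. So $q_0=v_\alpha$.

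*Step 2: the lower bound.* Let $\xi$ be an independent vector with law $\gamma$, and put $A'=A+(\xi-u)(x^*)^T$. This is a standard Gaussian matrix independent of $(u,y)$, and it agrees with $A$ on vectors orthogonal to $x^*$. For $x\in\Sigma_s$ and $\alpha=\langle x,x^*\rangle$, we can thus write $Ax=\alpha u+\bar\alpha A'x'$ with $x'\in\Sigma_{s+k}$. That is,
$$f(x)=\varphi_{\alpha,y,u}(A'x')/\sqrt m.$$

Lemma 6 for the function $-\|z\|$, together with (F1), shows that with high probability

$$\max_{x'\in\Sigma_{s+k}}\big(\|Ax'\|+\|A'x'\|\big)=O(\sqrt m).\tag{10}$$

So replacing $(\alpha,\bar\alpha)$ by the nearest point of a finite $\eta$-net of the half circle changes the expression for $f(x)$ by $O(\eta)$. At each net point, apply Lemma 6 to $A'$ with sparsity $s+k$, conditionally on $(u,y)$. By (9), we get $\min_{\Sigma_s}f\ge v(\ell)-O(\eta)$ with high probability.

*Step 3: the algorithm.* Keep the $k$ components of $A^Ty/m$ that are largest in magnitude, and let $S$ be their index set. By [17], the resulting vector has expected distance $O(\sqrt{k\log(en/k)/m})$ from $(\mathbb EW)x^*$. This is $o(1)$, since $k=o(s)$. Its normalization $\tilde x$ therefore satisfies $\|\tilde x-x^*\|\to0$ in probability.

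Round $A\tilde x$ to the nearest $\tilde u\in\eta\mathbb Z^m$. By (10), with high probability $\|\tilde u-u\|\le2\eta\sqrt m$ and $\|\tilde u\|\le4\sqrt m$. Fix $\alpha$ with $v_\alpha\le v(\ell)+\eta$. Run Algorithm 2 for $\varphi_{\alpha,y,\tilde u}$, with sparsity $s-k$, on the columns outside $S$. Return
$$x=\alpha\tilde x+\bar\alpha\hat x\in\Sigma_s.$$
This takes polynomial time by Lemma 7.

The triple $(y,\tilde u,S)$ depends on $A$. However, for fixed $\eta$ there are only $e^{O(m)}$ such triples with $\|\tilde u\|\le4\sqrt m$. For each fixed triple, Theorem 3(i) fails with probability at most $2e^{-(1-o(1))sL^2}$, and $sL^2/m\to\infty$. So with high probability its conclusion holds for all of them at once.

Replacing $\tilde u$ by $u$ changes the function, and hence its quantiles, by at most $2\eta\sqrt m$. Rounding $A\tilde x$ changes the objective by at most $\eta$. By (9), $f(x)\le v(\ell)+5\eta$ with high probability. Since $\eta$ is arbitrary, the Lipschitz case follows.

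*Step 4: the loss $\ell_0$.* Put $\ell^+(r)=\min\{1,(1-r/\eta)_+\}$ and $\ell^-(r)=\ell^+(r+\eta)$. Then $\ell^-\le\ell_0\le\ell^+$, and $\ell^+-\ell^-$ is the even function $(1-|r|/\eta)_+$. The entropy inequality gives
$$\mu([-\eta,\eta])\le\frac{R+\log2}{\log(1/\eta)}\qquad\text{for all }\mu\in\mathcal B_R.$$
By Theorem 4, with high probability the objectives for $\ell^+$ and $\ell^-$ differ by at most this amount plus $o(1)$, uniformly on $\Sigma_s$. The same bound then holds for $v(\ell^+)-v(\ell^-)$. By (8), $v(\ell_0)$ lies between these two values. Using the algorithm for $\ell^+$ and taking $\eta$ small completes the proof. □

In particular, we obtain the sparsity level at which the training error becomes negligible.

**Corollary 1.** *In the logistic model, under the assumptions of Theorem 5, the least training error of an $s$-sparse classifier tends to zero in probability if and only if*
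$$R\ \ge\ \min_{c\in\mathbb R}\ \mathbb E[-\log\Phi(cW)].$$

*Proof.* Take $\ell=\ell_0$ in (8). Since $W\neq0$ almost surely, the expression in braces is continuous in $\alpha$. So $v_\alpha$ is lower semicontinuous and attains its infimum. The variable $W$ takes both signs, so $v_{\pm1}>0$ and the minimum over $c$ exists.

For $|\alpha|<1$ and $c=\alpha/\bar\alpha$, the expression in braces equals
$$\lambda\Big(-\mathbb E\log\big[\Phi(cW)+e^{-1/\lambda}\Phi(-cW)\big]-R\Big).$$
As $\lambda\downarrow0$, the factor in parentheses increases to $\mathbb E[-\log\Phi(cW)]-R$. Hence $v_\alpha=0$ if this limit is nonpositive, and $v_\alpha>0$ otherwise. □

## 6 Conclusions

For a Gaussian matrix with $n/s$ large, we showed that sparse combinations of the columns hit every fixed Borel set whose measure is at least $(L^{10}s/n)^s$. For $s\ge L$, a homotopy in the sparsity level and the smoothing variance turns this fact into an algorithm. Given tests for Gaussian measures, it minimizes every fixed Lipschitz objective over sparse unit vectors up to a lower order additive error. For separable objectives it takes polynomial time. Convexity plays no role in either result.

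The constant $N_0$ in our proofs is very large, so the results are asymptotic and do not predict performance at practical sizes. The analysis uses the Gaussian law of the matrix and the freedom to choose each coefficient. We leave open the extension to other matrix distributions and to the finite box constraints allowed in [25].

## References

[1] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021.

[2] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3):1480–1509, 2013.

[3] P. J. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences*, 115(37):9151–9156, 2018.

[4] T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14(5-6):629–654, 2008.

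[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[6] R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal*, 167(5):969–993, 2018.

[7] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, pages 156–163. Springer, 1985.

[8] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems 27*, 2014.

[9] S. Jo and T. Lee. The exact online threshold for the asymmetric binary perceptron. *arXiv:2609.02124*, 2026.

[10] U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.

[11] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[12] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. *arXiv:2608.02588*, 2026.

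[13] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? *arXiv:2406.02970*, 2024.

[14] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.

[15] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12(2):211–227, 1973.

[16] G. Ohayon, H. Manor, T. Michaeli, and M. Elad. Compressed image generation with denoising diffusion codebook models. In *International Conference on Machine Learning*, 2025.

[17] Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. *Information and Inference*, 6(1):1–40, 2017.

[18] G. Reeves and R. Venkataramanan. Lossy compression via sparse regression codes: generalized construction and finite-length bounds. *arXiv:2608.14494*, 2026.

[19] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, 200(1):125–135, 2006.

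[20] E. M. Stein. Note on the class $L\log L$. *Studia Mathematica*, 32:305–310, 1969.

[21] L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer. Lossy compression with Gaussian diffusion. *arXiv:2206.08889*, 2022.

[22] R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60(6):3265–3278, 2014.

[23] R. Venkataramanan and S. Tatikonda. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Transactions on Information Theory*, 63(8):5228–5243, 2017.

[24] Y. Xu, M. Ohzeki, and Y. Kabashima. Storage capacity of perceptron with variable selection. *arXiv:2512.01861*, 2025.

[25] W. Zhu, H. Huang, L. Jiang, and J. Chen. Weighted thresholding homotopy method for sparsity constrained optimization. *Journal of Combinatorial Optimization*, 44, 2022.
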